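# A sharp boundary for the Type IV homoclinic loop in a planar model of neuronal excitability

Claude

*Autonomous unpublished manuscript*

## Abstract

The paper determines where the mirrored FitzHugh–Nagumo model has the homoclinic loop of Type IV excitability, that is, a spiking loop to a saddle in the cooperative half-plane. The results hold for a small timescale ratio $\epsilon$, uniformly on compact parameter sets in which no equilibrium blocks the singular spike. These sets may contain the pitchfork that organizes the model. We construct a curve in the parameter plane such that, outside an exponentially thin strip around it, the loop exists for exactly one applied current on one side and for no current on the other. The boundary, the current and the change of stability of the loop are located with exponentially small error. On one side of the pitchfork, the boundary lies at a distance of order $\epsilon$ from the transcritical line, and the strip contains saddle-node loops.

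## 1 Introduction

Many neurons can either rest or fire repetitively under the same stimulus. Franci, Drion and Sepulchre [1] traced a robust form of this bistability to cooperative gating variables. In their mirrored FitzHugh–Nagumo model, the voltage nullcline crosses itself at a critical current $I^\star$. A parameter $\delta$ measures the height of the recovery nullcline above the crossing. Type IV excitability is found below the transcritical line $\delta=0$, and a pitchfork on that line organizes the parameter chart.

The signature of Type IV is a saddle-homoclinic bifurcation. It is derived from [1, Theorem 1], an adaptation of a result of Krupa and Szmolyan [2]. For fixed parameters in the Type IV region and small $\epsilon$, that theorem connects two slow manifolds at a current $I^\star+I_c(\sqrt\epsilon)$ and shows that they split with nonzero speed. It needs a nonzero slow drift at the crossing. Since the drift is $\epsilon\delta$, the theorem is not uniform near the transcritical line or the pitchfork, and it cannot tell where the loop ceases to exist.

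Several later works come close to this question. The same authors showed that the loop is unstable in a variant with linear recovery, for fixed parameters and small $\epsilon$ [3]. De Maesschalck [4] analyzed canard cycles through generic transcritical intersections. Broek and Drion [5] reported that, below the transcritical line, bistability is lost above a critical value of $\epsilon$. The classical mechanism for such a loss is the saddle-node loop [6], studied in neuron models in [7]. De Maesschalck and Wechselberger [8] located saddle-node loops and resonant loops when an equilibrium sits at a *fold* of the critical manifold. We know of no corresponding result when it sits at a self-intersection.

We prove a version of the homoclinic theorem that is uniform across the transcritical line and the pitchfork, together with its converse. We assume that $\epsilon$ is small and that the parameters range over a compact set in which no equilibrium blocks the singular spike. Let $k$ be the slope of the recovery nullcline at the voltage of the crossing. Up to an exponentially thin strip, a spiking loop to a cooperative saddle exists if and only if $\delta$ lies below a threshold
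$$\delta^\star=-\tfrac{\epsilon}{2}\max\{1-k^2,0\}+O(\epsilon^2).$$
The homoclinic current is then unique among all real currents and has a uniform expansion in integer powers of $\epsilon$. The loop is attracting in a band of width of order $\epsilon$ along the boundary, and repelling below that band.

The proof uses no blow-up. Each branch through the crossing is corrected into an almost invariant curve, and the two curves serve as barriers. Their construction combines the classical iteration for canard values (see [9]) with Neishtadt's method of shrinking complex domains [10].

Section 2 recalls the model. Section 3 constructs the two curves and the thresholds. The theorems are stated in Section 4, proved in Section 5 and discussed in Section 6.

## 2 The mirrored FitzHugh–Nagumo model and its Type IV loops

The model of [1] is
$$\dot V=V-\frac{V^3}{3}-n^2+I_{app},\qquad \dot n=\epsilon\big(n_\infty(V-V_0)+n_0-n\big),\qquad n_\infty(V)=\frac{2}{1+e^{-5V}}.$$
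With $I^\star=2/3$, $v=V+1$ and $\mu=I_{app}-I^\star$, it reads
$$\dot v=f:=F(v)-n^2+\mu,\qquad \dot n=\epsilon g,\quad g:=H(v)-n,\tag{1}$$
where $F(v)=v^2-v^3/3$ and $H(v)=n_\infty(v-1-V_0)+n_0$. Set
$$\delta=H(0),\qquad k=H'(0)>0,\qquad \ell=H''(0).$$
The numbers $k,\ell$ depend only on $V_0$, and we often use $\delta$ as a parameter in place of $n_0$.

Equilibria are the points $(a,b)$ with $b=H(a)$ and $P(a)=0$, where
$$P=F-H^2+\mu.$$
The Jacobian there has determinant $-\epsilon P'(a)$ and trace $F'(a)-\epsilon$. Hyperbolic saddles thus correspond to $P'(a)>0$.

### Cooperative saddles and spiking loops

In the half-plane $n<0$, the off-diagonal entries of the Jacobian are positive and the model is called cooperative. An equilibrium there has real eigenvalues $\lambda_s<\lambda_u$, with eigenvectors $e_s$ and $e_u$ of sign patterns $(-,+)$ and $(+,+)$.

A **Type IV loop** is a homoclinic orbit to a hyperbolic saddle in $n<0$ that reaches $v=2$, that is, $V=1$.

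For $\mu=0$, the voltage nullcline consists of the branches $n=\pm\varphi(v)$, where
$$\varphi(v)=v\sqrt{1-v/3},\qquad \varphi'>0\ \text{ for } v<2.$$
The singular spike climbs the right part of the nullcline up to the fold $(2,2/\sqrt3)$. No equilibrium stops it precisely when
$$H(2)=n_\infty(1-V_0)+n_0>2/\sqrt3.\tag{2}$$
This condition is implicit in the singular loop of [1]. It holds at the pitchfork $\delta=0$, $V_0=-1+\frac15\log(4+\sqrt{15})$, where $k=1$ and $H(2)\approx1.77$.

### Standing conventions

We fix a compact set $\mathcal K$ of pairs $(V_0,n_0)$ satisfying (2). Positive constants $c,C$ and all $O(\cdot)$ terms depend only on $\mathcal K$. We write $x\asymp y$ if $x=\theta y$ with $c\le\theta\le C$, so that $x$ and $y$ have the same sign.

Condition (2) gives $n_0>-0.85$. Choose $v_1\in(3/2,2)$ and $L>1$ such that, on $\mathcal K$,
$$H(v_1)>2/\sqrt3,\qquad F(-L)>(|n_0|+2)^2+2.$$
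Put $J=[-L,v_1]$, and note that $\varphi(3/2)>1$. For $-4/3\le\mu\le1$, the rectangle $S=(-L,4)\times(n_0,n_0+2)$ is forward invariant, and $|g|\le2$ in it.

## 3 Two almost invariant curves organize the phase plane

In the first lemma, $\delta$ ranges over a compact interval that contains a neighborhood of $0$ and the values taken on $\mathcal K$.

**Lemma 1.** *There is $\kappa_0>0$ such that, for small $\epsilon>0$, there are numbers $\mu_\pm$ and functions $N_\pm,r_\pm$ on $J$ with*
$$F-N_\pm^2+\mu_\pm=\epsilon\,\frac{H-N_\pm}{N_\pm'}+r_\pm,\qquad |r_\pm|+|r_\pm'|\le e^{-\kappa_0/\epsilon}.\tag{3}$$
*They are holomorphic in $(v,\delta)$ on a complex neighborhood independent of $\epsilon$. There they have uniform asymptotic expansions to all orders in $\epsilon$, beginning with*
$$N_\pm=\pm\varphi+\epsilon\Big(\pm\frac1{2\varphi'}-\frac{H/\varphi'-\delta}{2\varphi}\Big)+O(\epsilon^2),\tag{4}$$
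$$\mu_\pm=\pm\epsilon\delta+\epsilon^2\Big(\frac{k^2-1}{4}+\frac{5k+3\ell\mp2}{12}\,\delta+\frac{19}{144}\,\delta^2\Big)+O(\epsilon^3).\tag{5}$$

*Proof.* Let $s=\pm1$, $N_s=s\varphi+\epsilon w$ and $\mu_s=\epsilon\lambda$. The remainder in (3) is $\epsilon[\lambda-2s\varphi w-\Phi(w)]$, where
$$\Phi(w)=\epsilon w^2+\frac{H-s\varphi-\epsilon w}{s\varphi'+\epsilon w'}.$$
Starting from $w_0=0$, define
$$\lambda_{j+1}=\Phi(w_j)(0),\qquad w_{j+1}=\frac{\lambda_{j+1}-\Phi(w_j)}{2s\varphi}.$$
The remainder of $(w_j,\lambda_j)$ is then $\epsilon[\Phi(w_{j-1})-\Phi(w_j)]$.

Let $\|w\|_\rho$ be the supremum of $|w|+|w'|$ on the complex $\rho$-neighborhood of $J$. Choose $\rho_0$ so that, on the $3\rho_0$-neighborhood, $H$ and $\varphi$ are holomorphic, $\varphi'\ne0$, and $\varphi$ vanishes only at $0$. The function $w_1$ does not depend on $\epsilon$. Let $M$ be a uniform bound for $\|w_1\|_{2\rho_0}$.

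By the maximum principle, the map $u\mapsto(u-u(0))/\varphi$ is bounded in the supremum norm, uniformly for $\rho_0\le\rho\le2\rho_0$. On the ball $\|w\|_\rho\le2M$, the map $\Phi$ has Lipschitz constant $O(|\epsilon|)$ into the supremum norm, also for complex $\epsilon$. While the iterates stay in this ball, Cauchy's estimate gives
$$\|w_{i+1}-w_i\|_{\rho-d}\le C|\epsilon|d^{-1}\|w_i-w_{i-1}\|_\rho .$$
Apply this $j$ times with $d=\rho_0/j$. For a suitable $C_1$ we obtain
$$\|w_{j+1}-w_j\|_{\rho_0}\le M(C_1j|\epsilon|)^j\qquad\text{if } C_1j|\epsilon|\le\tfrac12 .$$
The iterates do stay in the ball, since successive differences are at least halved.

Stop at $p=\lfloor1/(2C_1\epsilon)\rfloor$. The remainder is $O(2^{-p})$, and Cauchy's estimate gives (3). For fixed $j$,
$$\|w_p-w_j\|_{\rho_0}\le M\sum_{i\ge j}2^{j-i}(C_1i\epsilon)^j\le C_j\epsilon^j,$$
and likewise for $\lambda_p-\lambda_j$. Since $w_j$ and $\lambda_j$ are holomorphic at $\epsilon=0$, the expansions exist.

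The coefficient of $\epsilon$ in (4) is $w_1$. From $\varphi=v-v^2/6+\cdots$ and $1/\varphi'=1+v/3+11v^2/72+\cdots$ we get
$$w_1(0)=\frac{s-k-\delta/3}{2},\qquad w_1'(0)=\frac s6-\frac{k+\ell}{4}-\frac{5\delta}{48}.$$
Substitution in $\lambda_2=s\delta+\epsilon(w_1^2-sw_1-\delta w_1')(0)+O(\epsilon^2)$ gives (5). ∎

The curves $n=N_\pm(v)$ do not depend on the applied current. Define
$$Z=n-N_-(v),\qquad W=N_+(v)-n,\qquad \nu_\pm=\mu-\mu_\pm,\qquad B_\pm=|N_\pm'|\asymp1,$$
$$\Omega(v)=-2N_--\epsilon/B_-,\qquad \zeta(v,n)=N_++n-\epsilon/B_+ .$$
Substituting (3) in (1) gives two exact identities, valid for $v\in J$ and every $\mu\in\mathbb R$:
$$\dot Z=B_-R,\qquad R:=f+\epsilon g/B_-=Z(\Omega-Z)+\nu_-+r_-,\tag{6}$$
$$\dot W=B_+Q,\qquad Q:=f-\epsilon g/B_+=W\zeta+\nu_++r_+ .\tag{7}$$

### Three thresholds in the parameter plane

Let $G=H-N_-$, so that $g=G-Z$. On $J$ we have $G'\asymp1$ and $\Omega'\asymp1$. For parameters in $\mathcal K$, the choice of $J$ gives $G$ a unique zero $a_0$. The function $\Omega$ has a unique zero $a_1=O(\epsilon)$.

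We define $\delta_{SN}$, $\delta_{DC}$ and $\delta_{NS}$, functions of $(V_0,\epsilon)$, as the respective solutions in $\delta$ of
$$G(a_1)=0,\qquad \frac{\mu_+-\mu_-}{2\epsilon}=0,\qquad G\big(1-\sqrt{1-\epsilon}\big)=0 .$$
The labels stand for saddle-node, double canard and neutral saddle. Each left side equals $\delta+O(\epsilon)$ and has $\delta$-derivative $1+O(\epsilon)$. Each solution is therefore unique and has an expansion to all orders in $\epsilon$. Moreover,
$$\Omega(a_0)\asymp a_0-a_1\asymp\delta_{SN}-\delta,\qquad \mu_--\mu_+\asymp\epsilon(\delta_{DC}-\delta).\tag{8}$$

For $v,\delta=O(\epsilon)$, formula (4) gives $G(v)=\delta+(1+k)(v+\epsilon/2)+O(\epsilon^2)$ and $a_1=-k\epsilon/2+O(\epsilon^2)$. Together with (5), this yields
$$\delta_{SN}=-\frac{1-k^2}{2}\,\epsilon+O(\epsilon^2),\qquad \delta_{DC}=O(\epsilon^2),\qquad \delta_{NS}=-(1+k)\epsilon+O(\epsilon^2).\tag{9}$$

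## 4 A sharp threshold for the saddle-homoclinic bifurcation

Set
$$\delta^\star=\min\{\delta_{SN},\delta_{DC}\}=-\tfrac\epsilon2\max\{1-k^2,0\}+O(\epsilon^2).$$

**Theorem 1.** *Let $\mathcal K$ be a compact set of pairs $(V_0,n_0)$ satisfying (2). There are $\kappa,\epsilon_0>0$ such that the following holds on $\mathcal K$ for $0<\epsilon\le\epsilon_0$, with $\gamma=e^{-\kappa/\epsilon}$.*

1. *If $\delta\le\delta^\star-\gamma$, exactly one current $I_{app}=I_{SH}\in\mathbb R$ produces a Type IV loop. The loop is unique, and its separatrices split with nonzero speed as $I_{app}$ varies. Moreover $|I_{SH}-I^\star-\mu_-|\le\gamma$. In particular, uniformly,*
$$I_{SH}=\frac23-\epsilon\delta+\epsilon^2\Big(\frac{k^2-1}{4}+\frac{2+5k+3\ell}{12}\,\delta+\frac{19}{144}\,\delta^2\Big)+O(\epsilon^3).$$
2. *If $\delta\ge\delta^\star+\gamma$, no current $I_{app}\in\mathbb R$ produces a Type IV loop.*
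3. *The loop of item 1 is repelling if $\delta\le\delta_{NS}-\gamma$ and attracting if $\delta\ge\delta_{NS}+\gamma$.*

For fixed $\delta<0$, item 1 contains the homoclinic connection and the transversality obtained in [1]. Here $\epsilon_0$ does not depend on $\delta$, and $\mathcal K$ may be a full neighborhood of the pitchfork.

The second theorem describes the boundary when $k<1$, in which case $\delta^\star=\delta_{SN}$ for small $\epsilon$. We have $P''=2(1-k^2)+O(|v|+|\delta|)$. For small $|\delta|$, the function $P$ thus has a nondegenerate minimum at a point $a_c=O(|\delta|)$. Let $I_{SN}$ be the current at which $P(a_c)=0$, where the saddle merges with the resting state.

**Theorem 2.** *Fix $V_0$ such that $k<1$ and (2) holds at $\delta=0$. Let $\mathcal K$ be a sufficiently short segment $|\delta|\le\delta_1$ at this $V_0$. For suitable $\kappa>0$ and small $\epsilon$:*

1. *There is $\delta$ with $|\delta-\delta_{SN}|\le\gamma$ such that, at $I_{app}=I_{SN}$, an orbit leaves the saddle-node, reaches $V=1$ and returns along the strong stable manifold.*
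2. *For $-\delta_1\le\delta\le\delta_{SN}-\gamma$,*
$$I_{SN}-I_{SH}=\frac{(\delta_{SN}-\delta)^2}{1-k^2}\,\big(1+O(|\delta|)\big).$$

## 5 Global phase portrait analysis

We take $\kappa\le\kappa_0/5$, so that $|r_\pm|+|r_\pm'|\le\gamma^5$, and we decrease $\kappa$ finitely many times. The constants $c,C$ do not depend on $\kappa$, and $\epsilon_0$ is chosen last. A subscript $e$ denotes the value at the equilibrium under consideration. We write $\operatorname{div}=F'(v)-\epsilon$ for the divergence of (1).

### 5.1 Equilibria near the descending curve

**Lemma 2.** *If $a\in J$ and $|G(a)|\le\gamma^2$, then*
$$P'(a)=G'(a)\,\Omega(a_0)+O(\gamma^2).\tag{10}$$
*Suppose in addition that $(a,H(a))$ is an equilibrium, $|\nu_-|\le\gamma^4$ and $|\delta-\delta_{DC}|\ge\gamma$. Then $a<3/2$ and*
$$\zeta_e\asymp-\epsilon,\qquad W_e\asymp\delta_{DC}-\delta,\qquad \nu_++r_+\asymp\epsilon(\delta_{DC}-\delta)\ \text{ on } J.\tag{11}$$

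*Proof.* On the nullcline $g=0$, identity (6) becomes
$$P=G(\Omega-G)+\nu_-+r_-.\tag{12}$$
Differentiating and using $a-a_0=O(\gamma^2)$ gives (10).

Since $\varphi(a)=-H(a)+O(\epsilon)<1$, we have $a<3/2$. Write $H=\delta+\varphi q$, with $q$ analytic and positive on $J$. By (4),
$$\zeta=Z-\frac{\epsilon}{\varphi'}\Big(1+q+\delta\,\frac{1-\varphi'}{\varphi}\Big)+O(\epsilon^2).$$
At $v=a$ we have $\delta=-\varphi(1+q)+O(\epsilon)$, so $\zeta_e=-\epsilon(1+q(a))+O(\epsilon^2)$. The last relation in (11) follows from (8). The middle one follows from $Q_e=0$. ∎

### 5.2 Generation of the spike and return

Near the pitchfork, the unstable separatrix can follow the upper repelling branch for a long time. The next lemma shows that it still escapes, and bounds its sensitivity to the current.

**Lemma 3.** *Let $\delta\le\delta_{DC}-\gamma$ and $|\nu_-|\le\gamma^4$. Let $(a,b)$ be an equilibrium with $a\in J$, $|Z_e|\le\gamma^2$, and $P'>0$ immediately to the right of $a$. An orbit that leaves it with $f,g>0$ reaches $v=v_1$ at some time $t_1$, and $v=2$ a bounded time later, with $f>0$ throughout. Moreover,*
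$$\int_{-\infty}^{t_1}\dot n(t)\exp\Big(\int_t^{t_1}\operatorname{div}\Big)\,dt\le\frac{C}{\epsilon\gamma^2}.\tag{13}$$

*Proof.* By (11), $W_e\ge c\gamma$, $\zeta_e<0$ and $\nu_++r_+\ge c\epsilon\gamma$.

*Monotonicity.* Along the orbit,
$$\dot Q=B_+\zeta Q+(W\partial_v\zeta+r_+')f+\epsilon Wg,\qquad \dot g=H'f-\epsilon g .$$
Since $\partial_v\zeta\ge c$, we have $\dot Q>B_+\zeta Q$ whenever $W\ge W_e/2$, $f>0$ and $g\ge0$. Near $t=-\infty$, the function $Q\exp(-\int B_+\zeta)$ is therefore increasing. It tends to $0$ as $t\to-\infty$, because $\zeta_e<0$. Hence $Q>0$ initially.

While $Q,g>0$, the function $W$ increases and $f=Q+\epsilon g/B_+>0$. The functions $Q$ and $g$ cannot vanish together at a regular point. If one of them vanished first, its derivative would be positive there, which is impossible. Thus $Q,g,f>0$ as long as $v\le v_1$.

*No equilibrium stops the orbit.* A limit equilibrium would have $a<v\le v_1$ and $W>0$, hence $\zeta<0$ by (7). The function $\zeta(v,H(v))$ has derivative at least $c$, so it has a unique zero $a_2$, with $a_2-a\asymp\epsilon$. By (7), $P(a_2)=\nu_++r_+(a_2)>0$.

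The limit would give a zero of $P$ in $(a,a_2)$, so $P'$ would take the signs $+,-,+$ in this order on that interval. This forces $P'(a)=O(\epsilon)$, and (8)–(10) give $\delta,a=O(\epsilon)$. Then $n_\infty(-1-V_0)=\delta-n_0<1$, which implies $\ell>0$. Consequently
$$P'''=-2-6k\ell+O(\epsilon)<0\quad\text{on }[a,a_2].$$
A concave function cannot take the signs $+,-,+$. The orbit therefore reaches $v_1$.

*Escape.* For $3/2\le v\le v_1$ we have $\zeta\ge c$, so $Q\ge cW$. Also $f\le Q+C\epsilon$. Hence
$$\frac{d}{dv}\big(W+\epsilon\log W\big)=\Big(1+\frac\epsilon W\Big)\frac{B_+Q}{f}\ge c .$$
Since $c\gamma\le W\le C$, integration gives $W(t_1)\ge c-\kappa-O(\epsilon)$. For small $\kappa$, it follows that $f(t_1)\ge Q(t_1)\ge c$. As $F$ increases on $[v_1,2]$ and $|\dot n|\le2\epsilon$, the orbit reaches $v=2$ in bounded time with $f>0$.

*The integral.* For $t\le t_1$, the slope $\sigma=\dot n/f$ lies in $(0,B_+)$, and
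$$\operatorname{div}=\dot f/f+2n\sigma-\epsilon .$$
We claim that $2n\sigma-\epsilon\le\dot W/W-c\epsilon\gamma$. For $n\le0$ this follows from $\dot W>0$. For $0<n<N_+$,
$$2n\sigma-\epsilon\le B_+\zeta=\frac{\dot W}{W}-\frac{B_+(\nu_++r_+)}{W},$$
which proves the claim. The integrand in (13) is thus at most $C\,W_e^{-1}e^{-c\epsilon\gamma(t_1-t)}$, and (13) follows. ∎

**Lemma 4.** *Let $-F(v_1)\le\mu\le\sqrt\epsilon$ and $m=\sqrt{4/3+\mu}$. An orbit in $S$ that meets $v=2$ with $n>-m$ reaches $v=-1/2$ at a time $t_2$ at most $C/\epsilon$ later. Meanwhile it spends a time at most $C/\sqrt\epsilon$ in $v<2$, and $f<0$ there. On an interval $[t_2,t_3]$ of length $c/\epsilon$, it satisfies*
$$v\le-\tfrac12,\qquad n\ge \tfrac m2,\qquad \Omega-Z\le-\tfrac12,\qquad \operatorname{div}\le-1 .$$

*Proof.* We have $m\ge c$, and $\dot n\ge\epsilon(m+c-n)$ for $v\ge v_1$. On the line $v=2$, $f=m^2-n^2$. The orbit therefore stays in $v\ge2$ until the first time $t'$ at which $n\ge m$, and this takes at most $C/\epsilon$. From then on, while $v\ge v_1$,
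$$f\le m^2-n^2\le-c\min\{\epsilon(t-t'),1\}.$$
So the orbit reaches $v_1$ within a further time $C/\sqrt\epsilon$, with $n\ge m$.

On $[-1/2,v_1]$ we have $F\le F(v_1)<4/3$. Hence there is a constant $c'\in(0,m/2)$ such that $f\le-c$ on this interval whenever $n\ge m-c'$. The latter inequality persists for a time $c'/(2\epsilon)$. The orbit crosses $v=-1/2$ in bounded time and cannot cross back during that period. The last two bounds follow from $\Omega-Z=\varphi(v)-n+O(\epsilon)$, $\varphi(-1/2)<-1/2$ and $F'(-1/2)<-1$. ∎

### 5.3 A Type IV loop determines the current

**Lemma 5.** *For any $\mu\in\mathbb R$, a Type IV loop leaves its saddle $(a,b)$ on the side of $e_u$ and returns on the side of $e_s$. It lies in $S$, and*
$$a\in J,\qquad Z_e=O(\gamma^5),\qquad \nu_-=O(\gamma^5).$$

*Proof.* The signs of $f$ and $g$ on their boundaries show that the quadrant $\{v\le a,\ n\le b\}$ is forward invariant and that $\{v\ge a,\ n\le b\}$ is backward invariant. The first contains neither of the directions $\pm e_s$, and the second neither of $\pm e_u$. The loop therefore avoids both. It lies in $n>b$, which proves the first assertion.

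At the extrema of $n$ on the closed loop we have $g=0$, so $n_0<n<n_0+2$. At the first crossing of $v=2$ we have $f\ge0$, so $\mu\ge-4/3$. At the minimum of $v$ we have $f=0$, so $v>-L$. Finally, $H(a)<0$ gives $a<v_1$.

Suppose that $|Z_e|>C_2\gamma^5$, with $C_2$ large, and consider the arc
$$\Lambda=\{Z=Z_e,\ -L\le v<a\}.$$
It divides the region $\{v>-L,\ n>b\}$ into a left part, where $Z<Z_e$, and a right part. The loop starts in the right part. Along $Z=Z_e$, the derivative $\partial_vR=Z_e\Omega'+r_-'$ has the sign of $Z_e$, and $R_e=0$. Therefore
$$\dot Z\ \text{ has the sign of } -Z_e\ \text{ on }\Lambda.\tag{14}$$

Let $A$ be the Jacobian at the saddle and let $\xi=(-1,B_-(a))$ be the tangent to $\Lambda$. The sign patterns give $\xi=xe_s+ye_u$ with $x>0$. Since $dZ(\xi)=0$,
$$(\lambda_s-\lambda_u)\,x\,dZ(e_s)=dZ(A\xi)=-B_-\,(Z_e\Omega'+r_-')\big|_{v=a}.$$
It follows that
$$dZ(e_s)\ \text{ has the sign of } Z_e.\tag{15}$$

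If $Z_e<0$, the loop ends in the left part by (15), but it cannot enter that part by (14). Hence $Z_e>0$. The loop then ends in the right part, and $\Lambda$ can only be crossed from right to left. So $Z>Z_e$ on the loop whenever $v\in J$.

Now $N_-(a)<b<0$. This gives $a>-C\epsilon$ and
$$\Omega(a)-Z_e=-N_-(a)-b-\epsilon/B_-(a)\ge-C\epsilon .$$
From $R_e=0$ we get $\nu_-\le C\epsilon Z_e+\gamma^5$, so $\mu\le C\epsilon$ and the loop lies in $S$. Also $\mu=b^2-F(a)\ge-F(v_1)$ and $b^2<4/3+\mu$. Lemma 4 thus applies. On $[t_2,t_3]$,
$$R\le-Z/2+C\epsilon Z_e+2\gamma^5\le-Z/4 .$$
This gives $Z_e<Z(t_3)\le Ce^{-c/\epsilon}$, a contradiction for small $\kappa$.

We conclude that $Z_e=O(\gamma^5)$, and $R_e=0$ gives $\nu_-=O(\gamma^5)$. In particular $\mu=O(\epsilon)$, so the loop lies in $S$. ∎

### 5.4 Existence, uniqueness and stability below the threshold

We prove items 1 and 3 of Theorem 1. Let $\delta\le\delta^\star-\gamma$. By Lemma 5, it suffices to consider $|\nu_-|\le\gamma^4$. Define a tube, a section and an intermediate voltage by
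$$T=\{v\in J,\ |Z|\le\gamma^2\},\qquad \Sigma=T\cap\{v=a_1\},\qquad \bar a=(a_0+a_1)/2 .$$
By (8), $a_0-a_1\ge c\gamma$. We use two properties of the tube.

* In $T\cap\{v\ge a_1\}$ we have $n<0$, because $N_-(a_1)=-\epsilon/(2B_-(a_1))$.
* In $T\cap\{v\le\bar a\}$ we have $g\le-c\gamma$ and $R=O(\gamma^2)$, hence $f\ge c\epsilon\gamma$. A passage through this part lasts at most $C/(\epsilon\gamma)$, and $\Sigma$ is transverse to the flow.

**The saddle.** By (8) and (10), $P'\ge c\gamma$ on the interval $|G|\le\gamma^2$. By (12), $P(a_0)=\nu_-+O(\gamma^5)$. So $T$ contains exactly one equilibrium $(a,b)$. It is a cooperative hyperbolic saddle with $a-a_0=O(\gamma^3)$ and $Z_e=O(\gamma^3)$. When $|\nu_-|=\gamma^4$, the sign of $Z_e$ is opposite to that of $\nu_-$.

**The unstable separatrix.** Lemmas 3 and 4 apply to the separatrix that leaves along $e_u$. Variation of constants in (6) on $[t_2,t_3]$ gives
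$$Z(t_3)=\theta\nu_-+O(\gamma^5),\qquad\theta\asymp1.\tag{16}$$
In $T\cap\{v\le a_1\}$ we have $\Omega\le0$, so $|Z|$ grows at a rate at most $C\gamma^4$. Its total growth is at most $C\gamma^3/\epsilon$, which is much smaller than $\gamma^2$. The separatrix therefore stays in $T$ and reaches $\Sigma$, at a point $Z=Z_u(\mu)$.

**The stable separatrix.** Follow the separatrix on the side of $e_s$ backward in time. While $n<0$, the equations
$$\dot f=F'f-2\epsilon ng,\qquad \dot g=H'f-\epsilon g$$
preserve the inequalities $f>0>g$ backward. In $T\cap\{v\ge\bar a\}$ we have $\Omega-Z\ge c\gamma$, so (6) preserves a bound $|Z|\le C\gamma^3$ backward. Since $T$ contains no other equilibrium, the separatrix reaches $v=\bar a$. On $[a_1,\bar a]$ we have $\Omega\ge0$, and the preceding growth estimate applies in backward time. The separatrix reaches $\Sigma$, at a point $Z=Z_s(\mu)$.

**Existence.** The first point is the second crossing of $v=a_1$ by the unstable separatrix, and the other is the last crossing by the stable one. All these crossings are transverse, so $Z_u$ and $Z_s$ are smooth in $\mu$. A planar homoclinic loop meets a transverse segment at most once. By Lemma 5, a Type IV loop thus exists if and only if $Z_u=Z_s$, and it is then unique.

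Let $\nu_-=\pm\gamma^4$. On $Z=0$, the derivative $\dot Z$ has the sign of $\nu_-$. Hence $\pm Z_u>0$ by (16), and $\pm Z_s<0$ because $\pm Z_e<0$. The difference $Z_u-Z_s$ changes sign and has a zero.

**Uniqueness and transversality.** Along a separatrix that depends on $\mu$, the quantity $D=f\,\partial_\mu n-\dot n\,\partial_\mu v$ solves
$$\dot D=\operatorname{div}\cdot D-\dot n.$$
On $\Sigma$ it equals $fZ_s'$ or $fZ_u'$. Integration gives the usual Melnikov formulas
$$D_s(t)=\int_t^\infty\dot n(\tau)\,e^{-\int_t^\tau\operatorname{div}}\,d\tau,\qquad D_u(t)=-\int_{-\infty}^t\dot n(\tau)\,e^{\int_\tau^t\operatorname{div}}\,d\tau .$$
The boundary terms vanish because the saddle is hyperbolic. Since $\dot n<0$ between $\Sigma$ and the saddle, $Z_s'<0$.

By (13), $|D_u(t_1)|\le C/(\epsilon\gamma^2)$. The divergence is positive only for $0<v<2$. Lemmas 3 and 4 therefore give
$$|D_u(t_2)|\le Ce^{C/\sqrt\epsilon}/(\epsilon\gamma^2)\le\gamma^{-3}.$$
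On $[t_2,t_3]$ we have $-C\le\operatorname{div}\le-1$. We also have $-\dot n\ge c\epsilon$, since $H(v)<\delta\le C\epsilon$ and $n\ge m/2$. For small $\kappa$,
$$D_u(t_3)\ge c\epsilon-\gamma^{-3}e^{-c/\epsilon}>0 .$$
From $t_3$ until $\Sigma$ we have $\dot n<0$, so $D_u$ stays positive. Thus $(Z_u-Z_s)'>0$ on the whole interval $|\nu_-|\le\gamma^4$. The zero is unique and simple, and (5) gives its expansion. This proves item 1.

**Stability.** A planar saddle loop is attracting, on the side where its return map is defined, if the trace at the saddle is negative. It is repelling if the trace is positive [11, Chapter 6]. Since $a<3/2$, the trace $F'(a)-\epsilon$ has the sign of $a-(1-\sqrt{1-\epsilon})$. By the definition of $\delta_{NS}$,
$$a_0-(1-\sqrt{1-\epsilon})\asymp\delta_{NS}-\delta.$$
As $a-a_0=O(\gamma^3)$, item 3 follows. ∎

### 5.5 Absence of Type IV loops above the threshold

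We prove item 2 of Theorem 1. Suppose that a Type IV loop exists. By Lemma 5, $Z_e$ and $\nu_-$ are $O(\gamma^5)$.

If $\delta\ge\delta_{SN}+\gamma$, then (8) and (10) give $P'(a)<0$, so the equilibrium is not a saddle.

If $\delta\ge\delta_{DC}+\gamma$, Lemma 2 gives $a<3/2$, $W_e<0$ and $\nu_++r_+\le-c\epsilon\gamma$. By (7), the loop stays in $W<0$ until it first reaches $v_1$. Consider its last passage from $v=3/2$ to $v_1$ up to that time. There $\zeta\ge c$, so
$$-Q\ge c(|W|+\epsilon\gamma),\qquad f=Q+\epsilon g/B_+\le C\epsilon .$$
The passage lasts at least $c/\epsilon$, and at its end
$$|W|+\epsilon\gamma\ge\epsilon\gamma\, e^{c/\epsilon}.$$
For small $\kappa$, this contradicts the boundedness of $W$. Theorem 1 is proved. ∎

### 5.6 The saddle-node loop

We prove Theorem 2. Let $|\delta-\delta_{SN}|\le\gamma^3$, $I_{app}=I_{SN}$ and $a=a_c$. By (12), $P'(a_0)=G'(a_0)\Omega(a_0)+O(\gamma^5)$. Using $P''\asymp1$, (8) and $R_e=0$, we obtain
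$$Z_e=\theta(\delta-\delta_{SN})+O(\gamma^5),\quad \theta\asymp1,\qquad |a-a_0|+|a-a_1|=O(\gamma^3),\qquad \nu_-=O(\gamma^5).$$
In particular $b<0$, and the eigenvalues are $\lambda_u=0$ and $\lambda_s=2bH'(a)-\epsilon<0$.

A unique orbit leaves the saddle-node. It does so along $e_u$, with $f,g>0$. Since $k<1$, (9) gives $\delta\le\delta_{DC}-\gamma$. Lemmas 3 and 4 apply, and (16) gives $Z(t_3)=O(\gamma^5)$. In $T\cap\{v\le a-\gamma\}$ we have $f\ge c\epsilon\gamma$ and $\Omega-Z\le-c\gamma$. By (6), the orbit reaches the section $v=a-\gamma$ with $Z=O(\gamma^4)$.

Next consider the cone
$$0<a-v\le\gamma,\qquad |Z-Z_e|\le\gamma(a-v).$$
In it, $g\asymp-(a-v)$ and $R=O(\gamma^2)(a-v)$. Hence $f\asymp\epsilon(a-v)$ and $|dZ/dv|\le C\gamma^2/\epsilon<\gamma$. Backward orbits can therefore leave the cone only through the section. The same estimates show that $-A$ maps the tangent cone into its interior, so that $e_s$ lies in that interior. The strong stable separatrix thus crosses the section transversally.

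Take $\delta-\delta_{SN}=\pm\gamma^3$. The derivations of (14) and (15) used only $b<0$ and $|Z_e|>C_2\gamma^5$, so both hold. The strong stable separatrix then meets the section with $\pm Z\ge\pm Z_e\ge c\gamma^3$. At these two values of $\delta$ it lies on opposite sides of the outgoing orbit. Both intersection points depend continuously on $\delta$, by the center and strong stable manifold theorems with parameters. They coincide at some intermediate value, which proves item 1.

For item 2, let $a$ be the voltage of the saddle at $I_{SH}$. Here $\epsilon\le C|\delta|$, and $a,a_0,a_1,a_c=O(|\delta|)$. We have $-G(a_1)=(\delta_{SN}-\delta)(1+O(\epsilon))$. Between these points, $\Omega'=2+O(|\delta|)$ and $G'=1+k+O(|\delta|)$. So (10) gives
$$P'(a)=2(\delta_{SN}-\delta)\big(1+O(|\delta|)\big).$$
Taylor's formula at $a_c$ now yields
$$I_{SN}-I_{SH}=P(a)-P(a_c)=\frac{P'(a)^2}{4(1-k^2)}\big(1+O(|\delta|)\big),$$
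which is the stated formula. ∎

## 6 Discussion

### The pitchfork separates two ways of losing the loop

Section 5.5 exhibits two obstructions. Above $\delta_{SN}$, the equilibrium that would close the loop is no longer a saddle. Above $\delta_{DC}$, the unstable separatrix starts on the wrong side of the upper repelling branch and cannot produce a spike. By (9), the first obstruction sets the boundary for $k<1$ and the second for $k>1$. They exchange roles at $k=1+O(\epsilon)$. The pitchfork, identified in [1] from the equilibria alone, thus also organizes the global bifurcation.

### A cooperative saddle does not guarantee a loop

Fix $k<1$ and assume (2). In the band $\delta_{SN}+\gamma\le\delta<0$, which lies below the transcritical line, no current produces a Type IV loop. The homoclinic conclusion of [1] therefore cannot hold with a single $\epsilon_0$ up to that line. Among small values of $\epsilon$, the loop is lost at $\epsilon\sim2|\delta|/(1-k^2)$ as $\delta\to0^-$. This gives an asymptotic formula for a critical timescale ratio of the kind reported in [5]. Beyond the boundary, the interval between the homoclinic and saddle-node currents opens quadratically.

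### What remains open

Apart from Theorem 2, we do not describe the exponentially thin strip around $\delta^\star$. For $k>1$ we expect it to contain homoclinic canards. We also do not count the limit cycles that accompany the loop, or classify loops to saddles in the competitive half-plane $n>0$.
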